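# Order-Independent Frequency-Domain Stability Tests for SISO Reset Control Systems with a Scalar Reset Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_\beta$ condition is the standard stability certificate for reset control systems. For a reset element of order $n_r$ it is a matrix condition with $n_r(n_r+3)/2$ unknowns. In this paper it is shown that, for single-input single-output loops with reset matrix $\gamma I$, $|\gamma|<1$, the order plays no role. The condition holds if and only if the base linear system is stable and two sets, computed from frequency responses alone, have disjoint convex hulls in $\mathbb R^5$ (in $\mathbb R^9$ with a shaping filter).

Without a shaping filter, and for a linear part of relative degree at least two, this test is a circle criterion whose centre and radius are proportional-derivative terms. It can then be met by some element exactly when a proportional gain stabilizes the linear part. It remains sufficient for elements of infinite order with exponentially integrable impulse response. Against time-varying linear parts, the margin it gives under the zero-crossing law is exact to within the sharp factor $\sqrt2$, and the exact margin is characterized for $\gamma=0$.

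## 1 Introduction

Reset elements are used in precision motion control because they attenuate with less phase lag than linear filters. They are tuned on measured frequency response functions (FRFs), so stability should be assessed from the same data.

The Clegg integrator [5] and the first order reset element [9] have one state. Later designs use second order elements [8,14], partial resets [14], and approximations of fractional order filters [4]. Frequency-domain stability theory has not kept pace with this growth in order. Passivity [2] applies to any order but restricts the plant. Circle-type and scaled graph methods [12,16,17] have been developed mainly for sector-based reset laws.

For the zero-crossing law the main tool is the $H_\beta$ condition [1], which expresses quadratic stability. Dastjerdi, Astolfi and HosseinNia [6] turned it into a graphical test for first order elements by means of a planar Nyquist Stability Vector (NSV). Hosseini and HosseinNia [10] extended that test to first order elements with feedthrough and parallel branches. For second order elements, [6] requires a non-convex optimization which is tied to one realization and divided into three cases. The question raised there, of a general and simple frequency-domain method, has to the best of my knowledge no answer equivalent to $H_\beta$ whose size is independent of the order.

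In this paper such an answer is given for single-input single-output (SISO) elements with reset matrix $\gamma I$, $|\gamma|<1$.

- The $H_\beta$ condition is equivalent to base linear stability together with a linear separation problem in five unknowns, or nine with a shaping filter (Theorem 1).
- Without a shaping filter, and for a linear part of relative degree at least two, it is equivalent to a circle criterion (Theorem 2). This describes all certified elements, and all linear parts which admit one (Corollary 2).
- In the same setting, the circle criterion proves stability for infinite order elements with exponentially integrable impulse response (Theorem 3).
- Against time-varying linear parts, the margin of the circle criterion is conservative by at most $\sqrt2$ (Theorem 4). Among rational circles of at most linear growth, no others are preserved by reset (Proposition 1).

Several ingredients are known. That full reset preserves passivity was shown in [2]. Separation by supply rates containing derivatives is studied in [18]. If the derivative entries of the NSV below are deleted, its convex hull becomes the hyperbolic hull of the Nyquist plot used in [3]. The factor $\sqrt2$ between the gains of a linear system on all inputs and on non-negative inputs is from [7].

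Section 2 describes the system. Elements of finite and infinite order are treated in Sections 3 and 4, and sharpness in Section 5. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

The reset element has state $x\in\mathbb R^{n_r}$, scalar input $u$ and scalar output $v$:
$$
\dot x=A_rx+B_ru\quad(t\ne t_i),\qquad x(t_i^+)=A_\rho x(t_i),\qquad v=C_rx+D_ru, \tag{1}
$$
with $C_r\neq0$. Its base transfer function is $C_R(s)=C_r(sI-A_r)^{-1}B_r+D_r$. The plant, the linear controllers and the shaping filter $C_s$ form the linear part
$$
\dot\zeta=A\zeta+Bv+B_ww,\qquad u=C_u\zeta+D_uw,\qquad e=C_e\zeta+D_ew. \tag{2}
$$
Here $w$ collects references, disturbances and noise, and the scalar signal $e$ triggers the resets. The transfer functions from $v$ to $u$ and to $e$ are written $-P$ and $-C_sP$. *No shaping filter* means $e=u$. The base linear system has state $\chi=(x,\zeta)$ and matrix
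$$
\bar A=\begin{bmatrix}A_r&B_rC_u\\ BC_r&A+BD_rC_u\end{bmatrix}.
$$

**Definition 1.** A *solution* on $[0,T)$, $T\le\infty$, satisfies (1)–(2) with reset instants $0<t_1<t_2<\cdots$ such that $e(t_i)=0$ and finitely many $t_i$ lie in each compact subinterval of $[0,T)$.

Zeros of $e$ may be skipped. Hence the definition covers the zero-crossing law up to any accumulation of resets, and its time regularizations, for which $T=\infty$. Inputs are measurable, $\|w\|_\infty=\sup_t|w(t)|$, and $K$ denotes constants independent of the solution and of the input.

**Definition 2.** The *$H_\beta$ condition* holds if there are $\varrho,\beta,X_1$ such that
$$
X=\begin{bmatrix}\varrho&\beta C_e\\ C_e^T\beta^T&X_1\end{bmatrix}>0,\qquad \bar A^TX+X\bar A<0,\qquad A_\rho^T\varrho A_\rho<\varrho. \tag{3}
$$

This is the Lyapunov form of the condition in [1,6]. The first two inequalities make
$$
H(s)=[\varrho\ \ \beta C_e](sI-\bar A)^{-1}[I\ \ 0]^T
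$$
strictly positive real, and they follow from that property when the realization is minimal. The last inequality is automatic for $A_\rho=\gamma I$, $|\gamma|<1$.

The next lemma gives the uniformly bounded-input bounded-state (UBIBS) property without the Bohl input and dwell time hypotheses of [6,10].

**Lemma 1.** *If the $H_\beta$ condition holds, there are $K,\alpha>0$ such that every solution satisfies $|\chi(t)|\le K(e^{-\alpha t}|\chi(0)|+\|w\|_\infty)$ on its interval of existence.*

**Proof.** See Appendix A. ∎

Consider a real system $\dot\sigma=F\sigma+G\nu$. A non-zero complex pair $(\sigma,\nu)$ is called *harmonic* at $\omega\in\mathbb R$ if $j\omega\sigma=F\sigma+G\nu$, and harmonic at $\infty$ if $\sigma=0$. Real quadratic forms are extended to complex vectors as Hermitian forms. For $V=\sigma^TS\sigma$, the form $\dot V=2\sigma^TS(F\sigma+G\nu)$ vanishes on harmonic pairs.

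**Lemma 2** (Kalman–Yakubovich–Popov). *Let $(F,G)$ be stabilizable and let $\varphi$ be a real quadratic form in $(\sigma,\nu)$. There is a quadratic form $V(\sigma)$ with $\dot V<\varphi$ on all non-zero pairs if and only if $\varphi>0$ on all harmonic pairs.*

This is the strict case of [13, Theorem 1], applied after a stabilizing state feedback.

## 3 Stability analysis of reset control systems with reset elements of arbitrary order

### 3.1 The Nyquist Stability Vector

For $w=0$, split the base linear system into two subsystems which share a *port vector* $z$.

| | Port $z$ | Element: state; input | Linear part: state; input |
|---|---|---|---|
| No shaping filter | $(u,\dot u,v)$ | $(x,u)$; $\dot u$ | $\zeta$; $v$ |
| Shaping filter | $(u,e,\dot e,v)$ | $(x,e)$; $(u,\dot e)$ | $\zeta$; $v$ |

In both rows the state of the element is $(x,e)$. In the linear part $\dot e=C_e(A\zeta+Bv)$. For each subsystem, $z$ is therefore a linear function of its state and input. These linear maps are denoted by $Z_R$ and $Z_P$.

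**Definition 3.** The *NSV* of a non-zero complex port vector is $\mathcal N(z)=\Re(zz^*)/|z|^2$. The sets $\mathcal N_R$ and $\mathcal N_P$ consist of the NSVs of all harmonic pairs of the element and of the linear part, respectively.

The matrix $\mathcal N(z)$ is symmetric with trace one. On harmonic pairs, its entry which couples $e$ with $\dot e$ is zero. Five entries remain without a shaping filter, and nine with one.

Without a shaping filter the five entries are
$$
\mathcal N(\omega,Y)=\frac{\big[\,1,\ \ \omega^2,\ \ \Re Y,\ \ \omega\Im Y,\ \ |Y|^2\,\big]^T}{1+\omega^2+|Y|^2}, \tag{4}
$$
with $Y=C_R(j\omega)$ for the element and $Y=-1/P(j\omega)$ for the linear part. At zeros of $P$ the limit $|Y|\to\infty$ is taken. With a shaping filter the harmonic port vectors are
$$
(u,\ e,\ j\omega e,\ C_Ru),\quad (u,e)\in\mathbb C^2\setminus\{0\},\qquad\text{and multiples of}\qquad (P,\ C_sP,\ j\omega C_sP,\ -1). \tag{5}
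$$

**Lemma 3.** *Let $\bar A$ be Hurwitz. Then both subsystems are stabilizable and $z\neq0$ on their harmonic pairs. The sets $\mathcal N_R$ and $\mathcal N_P$ are compact. They are the closures of the sets given by (4) or (5) at the frequencies for which $j\omega$ is not an eigenvalue of the subsystem.*

**Proof.** See Appendix B. ∎

**Theorem 1.** *Let $A_\rho=\gamma I$, $|\gamma|<1$, with any order $n_r$ and any realization. The $H_\beta$ condition holds if and only if both of the following conditions are satisfied.*

- *The matrix $\bar A$ is Hurwitz.*
- *The convex hulls of $\mathcal N_R$ and $\mathcal N_P$ are disjoint.*

*In that case the estimate of Lemma 1 holds.*

**Proof.** Either side of the equivalence makes $\bar A$ Hurwitz, so Lemma 3 applies. The proof has three steps.

- Step 1: Disjointness is expressed by a quadratic form on the port.
- Step 2: Such a form is shown to give (3).
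- Step 3: The form is recovered from (3) by eliminating the state of the element.

*Step 1.* The two hulls are compact, so they are disjoint exactly when an affine function separates them strictly. On matrices of trace one, every affine function has the form $\mathcal N\mapsto\operatorname{tr}(\Pi\mathcal N)$ with $\Pi$ real symmetric. Disjointness is thus equivalent to the existence of $\Pi$ such that, on harmonic pairs,
$$
z^*\Pi z>0\ \text{ for the element},\qquad z^*\Pi z<0\ \text{ for the linear part}. \tag{6}
$$

*Step 2.* Assume (6). Lemma 2 gives quadratic forms $V_R(x,e)$ and $V_P(\zeta)$ with
$$
\dot V_R<z^T\Pi z,\qquad \dot V_P<-z^T\Pi z \tag{7}
$$
on the non-zero pairs of the respective subsystems. Set $V(\chi)=V_R(x,C_e\zeta)+V_P(\zeta)$. In the base linear system the two port vectors coincide. Adding the inequalities (7) gives $\dot V<0$ for $\chi\ne0$.

Since $\bar A$ is Hurwitz, $V$ is positive definite. The variables $x$ and $\zeta$ are coupled in $V$ only through $C_e\zeta$, so its matrix has the form in (3). Finally, $\gamma^2\varrho<\varrho$.

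*Step 3.* Assume (3), and set $V_R=x^T\varrho x+2x^T\beta e$ and $V_P=\zeta^TX_1\zeta$. Let $a$ and $b$ be real state-input pairs of the element and of the linear part. If $Z_Ra=Z_Pb$, all interconnection equations hold, so $(a,b)$ is a linear function of $\chi=(x,\zeta)$. Therefore
$$
Z_Ra=Z_Pb,\ \ (a,b)\ne0\quad\Longrightarrow\quad \dot V_R(a)+\dot V_P(b)=\chi^T(\bar A^TX+X\bar A)\chi<0. \tag{8}
$$
The case $b=0$ shows that $\dot V_R$ is negative definite on $\ker Z_R$. Moreover, $Z_R$ is onto because $C_r\neq0$. Hence
$$
\varphi(z)=\max\{\dot V_R(a):Z_Ra=z\}
$$
is attained at a point which depends linearly on $z$, and $\varphi$ is a quadratic form.

By (8), $\dot V_P(b)+\varphi(Z_Pb)<0$ for all $b\neq0$. Define $z^T\Pi z=\varphi(z)+\varepsilon|z|^2$. For small $\varepsilon>0$ the second inequality in (7) holds. The first holds by the definition of $\varphi$ when $Z_Ra\ne0$, and by negative definiteness on $\ker Z_R$ otherwise. Evaluating (7) on harmonic pairs gives (6). ∎

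**Remark 1.** The inequalities (6) are linear in $\Pi$. Without a shaping filter they fail exactly when $0$ lies in the convex hull of $\mathcal N_R\cup(-\mathcal N_P)\subset\mathbb R^5$. By Carathéodory's theorem, failure is then witnessed by at most six frequencies in $[0,\infty]$, whatever the order. A positive conclusion requires (6) at all frequencies, including the limits.

**Remark 2.** In the second order test of [6, Section 4], the off-diagonal entry $H_{12}+\overline{H_{21}}$ of $H+H^*$ is replaced by its real part. Theorem 1 retains the full Hermitian inequality.

The theorem also identifies the role of the realization for other reset matrices, such as $\operatorname{diag}(\gamma_1,\gamma_2)$.

**Corollary 1.** *Let $A_\rho$ be any matrix with spectral radius less than one.*

1. *In a given realization, the $H_\beta$ condition holds if and only if $\bar A$ is Hurwitz and there are $\Pi$ and $V_R$ such that $\operatorname{tr}(\Pi\mathcal N)<0$ on $\mathcal N_P$, $\dot V_R<z^T\Pi z$, and the $x$-block $\varrho$ of $V_R$ satisfies $A_\rho^T\varrho A_\rho<\varrho$.*
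2. *With $A_\rho$ kept fixed, it holds in some state coordinates of the base linear element if and only if the two conditions of Theorem 1 hold.*

**Proof.** Steps 2 and 3 prove the first statement. For the second, (3) for $A_\rho$ implies (3) for $A_\rho=0$, and the conditions of Theorem 1 do not depend on coordinates. Conversely, a change of coordinates turns the matrix $\varrho$ supplied by Theorem 1 into any prescribed positive definite matrix. Choose one which satisfies $A_\rho^T\varrho A_\rho<\varrho$. ∎

### 3.2 The circle criterion

**Assumption 1.** There is no shaping filter, and $C_uB=0$, that is, $P$ has relative degree at least two.

The relative degree requirement holds for plants from force to position.

**Definition 4.** The *circle conditions* hold if there are
$$
C_c(s)=c+ds,\qquad W(s)=r_0+r_1s,\qquad c,d\in\mathbb R,\quad r_0,r_1>0,
$$
with the following properties.

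- **(C1)** $|C_R(j\omega)-C_c(j\omega)|\le|W(j\omega)|$ for all $\omega\in\mathbb R$.
- **(C2)** The controller $C_c$ stabilizes the linear part, that is, $A_c=A+BC_u(cI+dA)$ is Hurwitz, and $M=WP/(1+C_cP)$ satisfies $\|M\|_\infty<1$.

Graphically, $C_R(j\omega)$ stays inside, and $-1/P(j\omega)$ outside, the circle with centre $c+j\omega d$ and radius $(r_0^2+r_1^2\omega^2)^{1/2}$. Letting $\omega\to\infty$ in (C1) gives $r_1\ge|d|$.

**Theorem 2.** *Let Assumption 1 hold and let $A_\rho=\gamma I$, $|\gamma|<1$. The $H_\beta$ condition holds if and only if $A_r$ is Hurwitz and the circle conditions hold.*

**Proof.** Put $p(s)=\det(sI-A)$ and $n=pP$, so that $\deg n\le\deg p-2$.

*Step 1: a homotopy.* Suppose that $A_r$ is Hurwitz, that (C1) holds, and that
$$
|p+nC_c|>|Wn|\quad\text{on the imaginary axis}. \tag{9}
$$
For $\tau\in[0,1]$, the polynomial
$$
\det(sI-A_r)\,\big[p+n\big((1-\tau)C_R+\tau C_c\big)\big]
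$$
is monic, has fixed degree, and has no imaginary root. It equals $\det(sI-\bar A)$ at $\tau=0$ and $\det(sI-A_r)\det(sI-A_c)$ at $\tau=1$. Thus $\bar A$ is Hurwitz if and only if $A_c$ is.

*Step 2: necessity.* Take $\Pi$ and $V_R$ from Step 3 of Theorem 1. At $\omega=\infty$ the linear part has $z=(0,0,1)$. The coefficient of $v^2$ in $\Pi$ is therefore negative, and after rescaling it is $-1$. Completing the square gives, on harmonic pairs,
$$
z^*\Pi z=a_0|u|^2+a_1|\dot u|^2-|v-cu-d\dot u|^2. \tag{10}
$$
For the element, $\omega=0$ gives $a_0>0$. At $\omega=\infty$ it has $z=(0,1,0)$, which gives $a_1>d^2$. Set $r_0=\sqrt{a_0}$ and $r_1=\sqrt{a_1}$.

With $u=\dot u=0$, the first inequality in (7) reads $2x^T\varrho A_rx<-(C_rx)^2$ for $x\ne0$. Hence $A_r$ is Hurwitz, and (6) gives (C1).

The polynomials $p$ and $n$ have no common imaginary root, since such a root would be an eigenvalue of $\bar A$. The harmonic port vectors of the linear part are thus the multiples of $(n,j\omega n,-p)$, and (6) gives (9). By Step 1, $A_c$ is Hurwitz. Together with $M(\infty)=0$, (9) gives $\|M\|_\infty<1$.

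*Step 3: sufficiency.* Condition (C2) implies (9), so $\bar A$ is Hurwitz by Step 1. Define $\Pi$ by (10) with $a_0=(1+\varepsilon)r_0^2$ and $a_1=(1+\varepsilon)r_1^2$. For small $\varepsilon>0$ it satisfies (6), including at $\omega=\infty$. Theorem 1 applies. ∎

The certified base transfer functions are therefore exactly the proper functions
$$
C_R=C_c+WQ,
$$
where $(C_c,W)$ satisfies (C2) and $Q$ is stable and rational with $\|Q\|_\infty\le1$.

**Corollary 2.** *Let Assumption 1 hold. If (3) holds for some $A_\rho$, then the constant gain $C_R(0)$ stabilizes the linear part. Conversely, if a constant gain stabilizes the linear part, then elements of every order satisfy (3) with $A_\rho=\gamma I$, $|\gamma|<1$.*

**Proof.** If (3) holds, it holds for $A_\rho=0$, and Theorem 2 applies. Since $|C_R(0)-c|\le r_0$ and $|d|\le r_1$, the constant $C_R(0)$ satisfies (C1). The homotopy of Step 1 shows that it is stabilizing.

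Conversely, let $c$ be stabilizing and take $d=0$. Then (C2) holds for small $r_0,r_1$. Any element with $A_r$ Hurwitz and $\|C_R-c\|_\infty\le r_0$ satisfies (C1). ∎

## 4 Stability analysis of reset control systems with reset elements of infinite order

Let $N(t)$ be the number of reset instants before $t$. Consider $F(s)=D+\int_0^\infty e^{-st}\phi(t)\,dt$, where $\phi$ is real and *exponentially integrable*, that is, $\int_0^\infty e^{\alpha_0t}|\phi(t)|\,dt<\infty$ for some $\alpha_0>0$. For $|\gamma|<1$, and with $0^0=1$, define
$$
(\mathcal R_Fu)(t)=Du(t)+\int_0^t\gamma^{N(t)-N(s)}\phi(t-s)u(s)\,ds. \tag{11}
$$
Let $C_R$ be of this class, with feedthrough $D_r$ and kernel $k$. The reset element is
$$
v=\mathcal R_{C_R}u+v_0,\qquad |v_0(t)|\le h_0e^{-\alpha_0t}, \tag{12}
$$
where $v_0$ is the response to the initial state. For $k(t)=C_re^{A_rt}B_r$ with $A_r$ Hurwitz, this is (1) with $A_\rho=\gamma I$, as in [6, Lemma 2].

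The following norms are used:
$$
\|f\|_{\alpha,t}^2=\int_0^te^{-2\alpha(t-s)}|f(s)|^2ds,\qquad \|F\|_{(\alpha)}=\sup_\omega|F(j\omega-\alpha)|.
$$
For $C_c$ and $W$ of the form in Definition 4, set $Q=(C_R-C_c)/W$. Its feedthrough is $-d/r_1$, and its kernel $q$ solves
$$
r_1\dot q+r_0q=k,\qquad r_1q(0)=D_r-c+dr_0/r_1. \tag{13}
$$
Hence $|q(t)|\le Ke^{-\alpha_1t}$ with $\alpha_1=\min(\alpha_0,r_0/r_1)$.

The next lemma explains Theorem 2. A reset element is an average of phase-modulated copies of its base linear system, and modulation at the zeros of the input commutes with a proportional-derivative filter.

**Lemma 4.** *Let $|\gamma|<1$ and let the reset sequence be locally finite.*

*(a) There is a probability measure $\pi_\gamma$ such that $\mathcal R_F=\int e^{j\theta N}Fe^{-j\theta N}\,d\pi_\gamma(\theta)$. Consequently $\|\mathcal R_F\xi\|_{\alpha,t}\le\|F\|_{(\alpha)}\|\xi\|_{\alpha,t}$ for all small $\alpha\ge0$.*

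*(b) If $y$ is absolutely continuous and $\xi=r_0y+r_1\dot y$, then*
$$
\mathcal R_{C_R}y=cy+d\dot y+\mathcal R_Q\xi+\delta,
$$
*where*
$$
\delta(t)=r_1\gamma^{N(t)}q(t)y(0)+r_1(1-\gamma)\sum_{i=1}^{N(t)}\gamma^{N(t)-i}q(t-t_i)y(t_i). \tag{14}
$$

**Proof.** See Appendix C. ∎

**Theorem 3.** *Consider (2) and (12) with $|\gamma|<1$ and $k$ exponentially integrable. Let Assumption 1 and the circle conditions hold. Then there are $K,\alpha>0$ such that every solution, with reset instants as in Definition 1, satisfies*
$$
|\zeta(t)|+|v(t)|\le K\big(e^{-\alpha t}(|\zeta(0)|+h_0)+\|w\|_\infty\big).
$$

**Proof.** Put $h=|\zeta(0)|+h_0$, $y=C_u\zeta$, $\xi=r_0y+r_1\dot y$ and $\eta=v-cy-d\dot y$.

*Step 1: the element.* Since $u(t_i)=0$, one has $|y(t_i)|\le K\|w\|_\infty$. The sum in (14) is therefore bounded by a geometric series, regardless of the number of resets. Also $|\mathcal R_{C_R}D_uw|\le K\|w\|_\infty$. Lemma 4(b) gives
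$$
\eta=\mathcal R_Q\xi+f_1,\qquad |f_1(t)|\le K(he^{-\alpha_1t}+\|w\|_\infty).
$$

*Step 2: the linear part.* Since $C_uB=0$, one has $\dot y=C_uA\zeta+C_uB_ww$. Thus
$$
\dot\zeta=A_c\zeta+B\eta+(I+dBC_u)B_ww. \tag{15}
$$
Decrease $\alpha_1$ so that $|e^{A_ct}|\le Ke^{-\alpha_1t}$. The transfer function from $\eta$ to $\xi$ is $-M$. Hence $\xi=-M\eta+f_2$, where $f_2$ obeys the same bound as $f_1$.

*Step 3: small gain.* Since $\|Q\|_\infty\le1$ and $\|M\|_\infty<1$, continuity gives $\alpha\in(0,\alpha_1)$ with $\|M\|_{(\alpha)}\|Q\|_{(\alpha)}<1$. The norms $\|\xi\|_{\alpha,t}$ and $\|\eta\|_{\alpha,t}$ are finite. Lemma 4(a) and Steps 1 and 2 therefore yield
$$
\|\eta\|_{\alpha,t}\le K(he^{-\alpha t}+\|w\|_\infty).
$$
Variation of constants in (15) and the Cauchy–Schwarz inequality give the bound on $\zeta$. The bound on $v$ follows from (11) and (12). ∎

## 5 Sharpness of the circle criterion

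The criterion does not use the value of $\gamma$, nor the fact that the zero-crossing law resets at every sign change. This section determines how much robustness these facts can add.

Fix $C_R$, $C_c$ and $W$ as in Section 4, with $Q\neq0$ and without assuming (C1). Norms and inner products are those of $L_2(0,\infty)$. Define
$$
g=\|Q\|_\infty,\qquad g_+=\sup\{\|Q\xi\|/\|\xi\|:\ \xi\neq0,\ W^{-1}\xi\ge0\}.
$$
Thus $g_+$ is the weighted gain of the *base linear* element on non-negative inputs. Starting from rest, the loop has the form
$$
u=W^{-1}\xi,\qquad \eta=\mathcal R_{C_R}u-C_cu,\qquad \xi=f-\mathbf M\eta, \tag{16}
$$
where $\mathbf M=M$ for the linear part (2). In (16) the zero-crossing law is imposed: the reset instants are locally finite zeros of $u$, and $u$ does not change sign on any interval free of resets.

**Definition 5.** The *margin* $m^*(\gamma)$ is the supremum of the numbers $m$ with the following property. For every causal linear operator $\mathbf M$, possibly time-varying, of $L_2$ gain at most $m$, and every $f\in L_2$, all solutions of (16) on $[0,\infty)$ with locally square integrable $\xi$ have $\xi\in L_2$.

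After rescaling $W$, the circle conditions correspond to the margin $1/g$.

**Theorem 4.** *For every such element and every $|\gamma|<1$,*
$$
\frac1g\ \le\ m^*(\gamma)\ \le\ m^*(0)=\frac1{g_+}\ \le\ \frac{\sqrt2}{g}.
$$
*The constant $\sqrt2$ cannot be decreased over this class of elements.*

**Proof.** *Step 1: $m^*(\gamma)\ge1/g$.* Here $u(0)=u(t_i)=0$. By Lemma 4, $\eta=\mathcal R_Q\xi$ and $\|\eta\|_{0,t}\le g\|\xi\|_{0,t}$. If $mg<1$, then $\|\xi\|_{0,t}\le\|f\|/(1-mg)$ for all $t$.

*Step 2: $m^*(0)\ge1/g_+$.* Divide $[0,t]$ at the reset instants. Let $\xi_I$ be the restriction of $\xi$ to one of the pieces $I$, extended by zero. For $\gamma=0$ one has $\eta=Q\xi_I$ on $I$. The function $W^{-1}\xi_I$ vanishes before $I$, equals $u$ on $I$, and afterwards decays exponentially from its final value. It therefore has one sign, so $\int_I\eta^2\le g_+^2\int_I\xi^2$. Sum over the pieces and argue as in Step 1.

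*Step 3: $m^*(\gamma)\le1/g_+$.* A rank-one construction of the type in [15] is used. Let $m>1/g_+$. There are $\lambda>1$ and a compactly supported $\xi_0$ such that
$$
W^{-1}\xi_0>0\ \text{ on }(0,\infty),\qquad m\|Q\xi_0\|>\lambda\|\xi_0\|.
$$
Indeed, truncating a nearly extremal $\xi$ keeps $W^{-1}\xi\ge0$, and adding a small positive multiple of $1_{[0,1]}$ makes this inequality strict.

Take $T$ beyond the support of $\xi_0$ and set $\xi=\sum_{i\ge0}\lambda^i\xi_0(\cdot-iT)$. Then $u>0$ for $t>0$, so no reset occurs and $\eta=Q\xi$. Let $\xi_i$ and $\eta_i$ be the restrictions of $\xi$ and $\eta$ to $I_i=[iT,(i+1)T)$. Then
$$
\|\eta_i\|\ge\lambda^i\Big(\|Q\xi_0\|_{L_2(I_0)}-\sum_{l\ge1}\|Q\xi_0\|_{L_2(I_l)}\Big).
$$
Since $Q\xi_0$ decays exponentially, the bracket tends to $\|Q\xi_0\|$ as $T\to\infty$. For large $T$, therefore, $\|\xi_{i+1}\|\le m\|\eta_i\|$ for all $i$. The operator
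$$
\mathbf M\psi=-\sum_{i\ge0}\frac{\langle\psi,\eta_i\rangle}{\|\eta_i\|^2}\,\xi_{i+1}
$$
is causal and has gain at most $m$. With $f=\xi_0$, the function $\xi\notin L_2$ solves (16).

*Step 4: $g\le\sqrt2g_+$* (compare [7]). For $\xi=Wu\in L_2$ with $u(0)=0$, one has $\|Wu\|^2=r_0^2\|u\|^2+r_1^2\|\dot u\|^2$. Write $u=u_+-u_-$ with $u_\pm=\max(\pm u,0)$. Then $\|Wu\|^2=\|Wu_+\|^2+\|Wu_-\|^2$, so
$$
\|Q\xi\|\le g_+(\|Wu_+\|+\|Wu_-\|)\le\sqrt2\,g_+\|\xi\|.
$$

*Step 5: sharpness.* Let $C_c=0$, $D_r=0$, $r_0=1$ and $k=k_1-k_2$ with $k_1,k_2\ge0$. For $u\ge0$ the functions $k_1*u$ and $k_2*u$ have non-negative inner product, and $\|u\|\le\|Wu\|$. Hence
$$
g_+^2\le\|k_1\|_{L_1}^2+\|k_2\|_{L_1}^2. \tag{17}
$$
For $C_R=(1-e^{-\tau s})/(1+s)$ and $W=1+s$ this gives $g_+\le\sqrt2$. On the other hand, $g\ge|Q(j\pi/\tau)|\to2$ as $\tau\to\infty$. ∎

One might also try circles with more general frequency dependence. The next result shows that reset does not preserve them.

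**Proposition 1.** *Let $|\gamma|<1$. Let $C_c$ and $W$ be real rational functions without poles in $\Re s\ge0$. Assume that $W$ has no zeros there and has relative degree $0$ or $-1$. Assume also that the set $\mathcal D$ of proper stable rational $C_R$ satisfying (C1) is non-empty. Then the following statements are equivalent.*

1. *The inequality $\|\mathcal R_{C_R}u-C_cu\|\le\|Wu\|$ holds for all $C_R\in\mathcal D$, all $u\in H_0^1(0,\infty)$, and all locally finite reset sequences consisting of zeros of $u$.*
2. *$C_c$ and $W$ are polynomials of degree at most one.*

**Proof.** See Appendix D. ∎

## 6 Illustrative examples

### 6.1 Low-pass reset elements of any order

Let $D_r=0$ and let $k\ge0$ be exponentially integrable, with $\int k=1$ and mean delay $\tau=\int tk(t)\,dt$. Since $|e^{-j\omega t}-1|\le|\omega|t$, one has $|C_R(j\omega)-1|\le\tau|\omega|$.

Suppose that Assumption 1 holds, that unit feedback stabilizes the linear part, and that
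$$
\tau\,\sup_\omega\left|\frac{\omega P(j\omega)}{1+P(j\omega)}\right|<1. \tag{18}
$$
The circle conditions then hold with $C_c=1$, $r_1=\tau$ and small $r_0$. Theorem 3 applies for every $|\gamma|<1$.

This covers $C_R=(1+s/\omega_r)^{-\lambda}$ for every real $\lambda>0$, with $\tau=\lambda/\omega_r$. The critically damped second order element is the case $\lambda=2$. Condition (18) is read from one Bode plot, and it has the form of the delay margin test in [11].

### 6.2 A mass

No constant gain stabilizes $P=1/s^2$. By Corollary 2, no element of any order satisfies (3) for this linear part without a shaping filter.

This is a limitation of the certificate. Take the first order element $C_R=(3s+1)/(s+3)$ with $\gamma=0$ and $w=0$. The base characteristic polynomial is $(s+1)^3$. After a reset at $t_1$,
$$
u(t_1+t)=\dot u(t_1)(t+t^2)e^{-t},
$$
which has no further zero unless the state vanishes. At most one reset has any effect, so the loop is globally exponentially stable.

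### 6.3 A second order element with an unstable base linear system

Let $C_R=1/(s^2+0.2s+1)$, $P=0.042\,C_R$ and $\gamma=0$. The only phase crossover is at $\omega=1$, where $C_RP=-1.05$. The base linear system is thus unstable.

Let $\kappa=e^{-0.1\pi/\sqrt{0.99}}$. The positive and negative parts of $k$ have integrals $1/(1-\kappa)$ and $\kappa/(1-\kappa)$. With $C_c=0$ and $W=1+\varepsilon s$, inequality (17) gives
$$
g_+\le\frac{\sqrt{1+\kappa^2}}{1-\kappa}<4.58.
$$
For small $\varepsilon$ one has $\|M\|_\infty<0.212$, so $g_+\|M\|_\infty<0.98$. By Theorem 4, every solution from rest on $[0,\infty)$ under the zero-crossing law has $u\in L_2$ for each $L_2$ disturbance at the plant input.

## 7 Conclusion

For SISO reset elements with reset matrix $\gamma I$, $|\gamma|<1$, the $H_\beta$ condition has been reduced without loss to base linear stability and a separation test on frequency responses. The size of the test does not depend on the order. Under Assumption 1 it is a circle criterion with four parameters. This form determines all certified elements and all linear parts which admit one, and it remains sufficient at infinite order.

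The criterion is not necessary for the stability of an individual time-invariant loop, as Section 6 shows. Its exactness to within $\sqrt2$ concerns time-varying linear parts. Extensions of Sections 4 and 5 to shaping filters and to non-scalar reset matrices remain open.

## Appendix A. Proof of Lemma 1

Let $V=\chi^TX\chi$ and $|x|_\varrho=(x^T\varrho x)^{1/2}$. Choose $\vartheta<1$ with $|A_\rho x|_\varrho\le\vartheta|x|_\varrho$. At a reset $C_e\zeta=-D_ew$, so
$$
V^+-V\le2\big((A_\rho-I)x\big)^T\beta C_e\zeta\le K_1\|w\|_\infty|x|_\varrho.
$$
Hence
$$
U=V+\frac{K_1\|w\|_\infty}{1-\vartheta}\,|x|_\varrho
$$
does not increase at resets. Between resets $U$ is absolutely continuous. For some $\varepsilon,\alpha>0$ it satisfies, almost everywhere,
$$
\dot U\le-\varepsilon|\chi|^2+K\|w\|_\infty|\chi|+K\|w\|_\infty^2\le-2\alpha U+K\|w\|_\infty^2.
$$
Thus $V(t)\le e^{-2\alpha t}U(0)+K\|w\|_\infty^2$. Since $U(0)\le K(|\chi(0)|^2+\|w\|_\infty^2)$, the claim follows. ∎

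## Appendix B. Proof of Lemma 3

A left eigenvector of $A$ which annihilates $B$, padded with zeros, is a left eigenvector of $\bar A$. The same holds for $(A_r,B_r)$. Both pairs are thus stabilizable. The Hautus test shows that this persists when the integrator with state $e$ and input $\dot e$ is appended to the element.

Suppose that a harmonic pair has $z=0$. Its input is zero, because the input is part of $z$, so its frequency is finite. For the element this gives $A_rx=j\omega x$ and $C_rx=0$ with $x\ne0$. For the linear part it gives $A\zeta=j\omega\zeta$ and $C_u\zeta=0$ with $\zeta\neq0$. In either case $j\omega$ is an eigenvalue of $\bar A$, which is a contradiction.

The harmonic pairs are the non-zero vectors in the kernels of
$$
[\,jbI-aF\quad -aG\,],\qquad a,b\in\mathbb R,\quad a^2+b^2=1.
$$
By stabilizability these matrices have full row rank. Their kernels therefore depend continuously on $(a,b)$. This gives compactness, and it shows that the finitely many exceptional frequencies are recovered by taking closures. At all other frequencies, solving for the state gives (4) and (5). ∎

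## Appendix C. Proof of Lemma 4

(a) The Poisson measure
$$
d\pi_\gamma(\theta)=\frac{1-\gamma^2}{2\pi(1-2\gamma\cos\theta+\gamma^2)}\,d\theta,\qquad\theta\in[-\pi,\pi],
$$
satisfies $\int e^{jl\theta}d\pi_\gamma=\gamma^l$ for integers $l\ge0$. Substituting $l=N(t)-N(s)$ in (11) gives the representation. Multiplication by $e^{\pm j\theta N}$ preserves $\|\cdot\|_{\alpha,t}$. By Parseval's identity and causality, $F$ has gain at most $\|F\|_{(\alpha)}$ in this norm. Minkowski's inequality gives the bound.

(b) Fix $t$ and let $\Gamma(s)=\gamma^{N(t)-N(s)}$. This step function equals $\gamma^{N(t)}$ at $0$, equals $1$ at $t$, and jumps by $(1-\gamma)\gamma^{N(t)-i}$ at $t_i$. Integration by parts between reset instants gives
$$
r_1\int_0^t\Gamma(s)\dot q(t-s)y(s)\,ds=r_1\int_0^t\Gamma(s)q(t-s)\dot y(s)\,ds-r_1q(0)y(t)+\delta(t).
$$
By (13),
$$
(\mathcal R_{C_R}y)(t)=\Big(c-\frac{dr_0}{r_1}\Big)y(t)+\int_0^t\Gamma(s)q(t-s)\xi(s)\,ds+\delta(t).
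$$
The first term equals $cy+d\dot y-(d/r_1)\xi$, and $-d/r_1$ is the feedthrough of $Q$. ∎

## Appendix D. Proof of Proposition 1

Assume statement 2. If $W$ has degree one, its sign can be chosen so that $r_0,r_1>0$, and Lemma 4 applies with $\delta=0$. If $W$ is constant, then so is $C_c$, because $\mathcal D\neq\varnothing$. Lemma 4(a) then suffices.

Assume statement 1. If $W$ is improper, let $q_\infty=-\lim_{s\to\infty}C_c/W$. Since $\mathcal D\ne\varnothing$, this limit exists and $|q_\infty|\le1$. If $W$ is proper, so is $C_c$, and one takes $q_\infty=0$. In both cases
$$
C_\varepsilon^\pm=C_c+W\,\frac{\pm1+q_\infty\varepsilon s}{1+\varepsilon s}\in\mathcal D\qquad(\varepsilon>0).
$$
Moreover, $C_\varepsilon^\pm u\to C_cu\pm Wu$ in $L_2$ as $\varepsilon\to0$, for every $u\in H^1_0$.

Let $u_1,u_2\in H_0^1$ be smooth and non-negative. Let $u_1$ be positive exactly on $(0,1)$ and $u_2$ exactly on $(1,\infty)$. For real $\lambda\ne0$, take $u=u_1+\lambda u_2$, with a reset at its only positive zero $t=1$. Let $h_c$ and $h_W$ be the restrictions of $C_cu_1$ and $Wu_1$ to $(1,\infty)$.

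Apply statement 1 to $C_\varepsilon^\pm$ and let $\varepsilon\to0$. The contributions of $(0,1)$ to the two sides are equal, which leaves
$$
\|\lambda Wu_2+\gamma h_W\mp(1-\gamma)h_c\|^2\le\|\lambda Wu_2+h_W\|^2.
$$
The terms in $\lambda^2$ cancel. Letting $\lambda$ tend to $+\infty$ and to $-\infty$ gives $\langle Wu_2,h_W\pm h_c\rangle=0$ for both signs.

Every function in $C_0^\infty(1,\infty)$ is a difference of two admissible $u_2$. Since $W^{-1}$ is stable, $W$ maps these functions onto a dense subspace of $L_2(1,\infty)$. Hence $h_W=h_c=0$ for every admissible $u_1$, and by linearity for every $u_1\in C_0^\infty(0,1)$. The impulse responses of the strictly proper parts of $W$ and $C_c$ therefore vanish. Both functions are polynomials, and their growth at infinity limits their degrees to one. ∎
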